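\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\numberwithin{equation}{section}

\newcommand{\dfn}[1]{{\bf #1}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ii}{\mathrm i}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}

\title[Outliers of random lower triangular matrices]{Outliers of noncentered random lower triangular matrices: from the Volterra operator to Dyson Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study an $N\times N$ lower triangular matrix whose entries are iid with mean $\mu\neq0$, variance $\sigma^2>0$ and tails $o(x^{-4})$, and are either real or complex with zero pseudovariance. To leading order, $k_*=|\mu|\sqrt N/(\pi\sigma)$ singular values lie outside the Dykema--Haagerup spectrum. For $k\le(1-\epsilon)k_*$, the $k$th one equals an explicit deformation of a scaled Volterra singular value, up to an error bounded in probability. For $1\ll k\ll k_*$, neighboring singular values have asymptotically independent Gaussian fluctuations. For $k/k_*\to u\in(0,1)$, they converge jointly, after rescaling, to infinite Dyson Brownian motion started from the integers and observed at time $|\mu|^2u^4/(4\pi^2\sigma^2(1-u^2))$. The tail condition in this limit theorem cannot be relaxed to $O(x^{-4})$.
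\end{abstract}
\maketitle

\section{Introduction}

Adding a constant to every entry of a Wigner matrix is a perturbation of rank one. It leaves the semicircle law alone and creates a single outlier with Gaussian fluctuations \cite{FK}. For a triangular matrix, the corresponding perturbation has full rank.

The centered triangular model goes back to Dykema and Haagerup \cite{DH}. After division by $\sigma\sqrt N$, its squared singular values have a limiting distribution with a continuous density and support $[0,e]$. Under a fourth moment assumption, its norm tends to $\sqrt e$. See \cite[Theorems 1, 2 and Corollary 1]{Ch} for general iid entries, and also \cite{BBGH}.

Pascoe and Yadav \cite{PY} considered a nonzero mean. They proved SOT-like and WOT-like convergence of the matrix, divided by $N$, to a multiple of the \dfn{Volterra operator} $f\mapsto\int_0^xf$, whose singular values are $1/(\pi(k-\frac12))$. Their simulations show the Volterra spectrum superimposed on the Dykema--Haagerup spectrum. We determine how many of the Volterra singular values survive the noise, where they go, and how they fluctuate.

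Let $X_{i,j}$ be iid with a fixed law of mean $\mu\ne0$ and variance $\sigma^2>0$, and put $x_{ij}=(X_{i,j}-\mu)/\sigma$. Throughout the paper, either the entries are real and $\beta=1$, or $\E x_{11}^2=0$ and $\beta=2$. Let
$$Y_N=\frac1{\sigma\sqrt N}
\begin{bmatrix}
X_{1,1}&0&\cdots&0\\
X_{2,1}&X_{2,2}&\cdots&0\\
\vdots&\vdots&\ddots&\vdots\\
X_{N,1}&X_{N,2}&\cdots&X_{N,N}
\end{bmatrix},
$$
and let $s_1\ge\dots\ge s_N$ be its singular values. We always assume that the limit
\begin{equation}\label{tail}
\eta=\lim_{x\to\infty}x^4\,\PP(|x_{11}|>x)
\end{equation}
exists and is finite. A finite fourth moment gives $\eta=0$. Set
$$m=\frac{|\mu|}{\sigma},\qquad k_*=\frac{m\sqrt N}{\pi},\qquad u_k=\frac{k-\frac12}{k_*},\qquad \Phi(u)=\frac{e^{u^2/2}}{u}.$$
The function $\Phi$ decreases from $\infty$ to $\sqrt e$ on $(0,1]$. Below, $k=k(N)\ge1$ is a deterministic sequence.

\begin{thm}[Location of the outliers]\label{locthm}
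Let $\eta=0$.
\begin{enumerate}
\item If $\limsup k/k_*<1$, then $\sqrt N\,(s_k-\Phi(u_k))$ is tight.
\item If $\liminf k/k_*\ge1$ and $k=o(N)$, then $s_k\to\sqrt e$ in probability.
\end{enumerate}
\end{thm}

In the first range, the $k$th singular value of the unnormalized matrix is therefore
$$\frac{|\mu|N}{\pi(k-\frac12)}\exp\bigg(\frac{\pi^2\sigma^2(k-\frac12)^2}{2|\mu|^2N}\bigg)+O_{\PP}(1).$$

When $k$ is comparable to $k_*$, the error in this formula is as large as the spacing, and the outliers interact. To describe the interaction, let $G$ be a centered Gaussian Hermitian matrix indexed by $\{-L,\dots,L\}$, with
$$\E\, G_{ab}G_{cd}=\delta_{ad}\delta_{bc}+(2-\beta)\delta_{ac}\delta_{bd}.$$
This is the GOE for $\beta=1$ and the GUE for $\beta=2$. Let $\lambda^L_{-L}(\tau)\le\dots\le\lambda^L_L(\tau)$ be the eigenvalues of $\diag(-L,\dots,L)+\sqrt\tau\,G$. They have the law at time $\tau$ of \dfn{Dyson Brownian motion} \cite{Dy},
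$$d\lambda_j=\sqrt{2/\beta}\;dB_j+\sum_{i\ne j}\frac{d\tau}{\lambda_j-\lambda_i},\qquad\lambda_j(0)=j.$$
Tsai \cite[Theorems 1.2 and 1.4]{Ts} proved that these finite systems converge, particle by particle, as $L\to\infty$. The limit $(\lambda_j(\tau))_{j\in\mathbb Z}$ solves the infinite system with symmetric summation. It is strictly increasing in $j$ and tends to $\pm\infty$ as $j\to\pm\infty$.

The following is our main result. Convergence of sequences indexed by $j\in\mathbb Z$ means convergence of finite dimensional distributions.

\begin{thm}[Fluctuations of the outliers]\label{mainthm}
Let $\eta=0$.
\begin{enumerate}
\item If $k\to\infty$ and $k/k_*\to0$, then
$$\Big(\sqrt{2\beta N}\,\big(s_{k+j}-\Phi(u_{k+j})\big)\Big)_{j\in\mathbb Z}$$
converges to a sequence of independent standard real Gaussians.
\item If $k/k_*\to u\in(0,1)$, then
\begin{equation}\label{mainlimit}
\bigg(\frac{k_*}{|\Phi'(u)|}\big(\Phi(u_k)-s_{k+j}\big)\bigg)_{j\in\mathbb Z}
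\end{equation}
converges to $(\lambda_j(\tau))_{j\in\mathbb Z}$, where
$$\tau=\frac{m^2u^4}{4\pi^2(1-u^2)}.$$
\end{enumerate}
\end{thm}

For instance, fair Bernoulli $0$--$1$ entries have $m=1$, so the matrices of size $5000$ simulated in \cite{PY} have $k_*\approx22.5$. As $u$ runs from $0$ to $1$, the time $\tau$ runs from $0$ to $\infty$. Thus every stage of the relaxation of the integer lattice under Dyson's dynamics appears among the outliers of one matrix. For complex entries the limit has a closed form.

\begin{corollary}\label{detcor}
If $\beta=2$ in Theorem \ref{mainthm}(2), the points \eqref{mainlimit} converge to the determinantal process with kernel
$$\mathcal K_\tau(x,y)=\frac1\pi\operatorname{Re}\sum_{n\in\mathbb Z}e^{-2\pi^2\tau n(n-1)}\,\frac{e^{\pi\ii(y+(2n-1)x)}}{2\pi\tau n+\ii(y-x)}.$$
This kernel tends to the sine kernel as $u\to1$.
\end{corollary}

The condition $\eta=0$ is the one that Lee and Yin \cite{LY} found for edge universality of Wigner matrices. It cannot be dropped here.

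\begin{thm}[The critical tail]\label{tailthm}
Let $0<\eta<\infty$ and $k/k_*\to u\in(0,1)$. Then \eqref{mainlimit} converges to $(\lambda_{j-\Pi}(\tau))_{j\in\mathbb Z}$, where $\Pi$ is an independent Poisson variable of mean $\frac\eta4(e^{2u^2}-1-2u^2)$.
\end{thm}

For perturbations of fixed rank, the separation of outliers is the transition of Baik, Ben Arous and P\'ech\'e \cite{BBP}; see \cite{BGN} for singular values. Fluctuations in the Wigner case were found in \cite{CDF}. Knowles and Yin \cite{KY} identified the joint law of finitely many overlapping outliers with the spectrum of a finite random matrix, and theirs is the closest predecessor of Theorem \ref{mainthm}. Huang \cite{Hu} and Shmalo \cite{Sh} locate the outliers of perturbations of growing rank, without determining their local statistics. Bandeira, Cipolloni, Schr\"oder and van Handel \cite{BCSH} locate the spectrum for very general means and variances. Hisakado \cite{Hi} obtains first order limits, at fixed index, for Volterra type outliers of a Wigner matrix.

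The kernel $\mathcal K_\tau$ is due to Johansson \cite{Jo}. Akemann, Burda and Kieburg \cite{ABK} found the same statistics for Lyapunov exponents of products of complex Gaussian matrices; see also \cite{LWW}. To our knowledge, Theorem \ref{mainthm} is the first to obtain this process from the outliers of a matrix with general independent entries.

In Section \ref{countsect} we reduce the problem to a nearly integer diagonal matrix plus a random matrix $Z$. A conservation law shows that, near the relevant index, $Z$ has the covariance of the GOE or GUE, although the noise occupies only a triangle. In Section \ref{wicksect} we prove that $Z$ has nearly Gaussian moments. Since the entries of $Z$ do not decay away from the diagonal, the reduction to finitely many indices requires a cancellation, which we establish scale by scale in Section \ref{farsect}. Sections \ref{proofsect} and \ref{tailsect} contain the proofs of the theorems. The idea of counting outliers by inertia is used in \cite{Hu,Sh}, and the expansion in Section \ref{wicksect} comes from \cite{KKP}.

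\section{An exact counting formula}\label{countsect}

After multiplying by a constant of modulus one, we may assume $\mu>0$. Then $\E Y_N=m\sqrt N\,T_N$, where $T_N=N^{-1}(1-J)^{-1}$ and $J$ is the lower shift on $\mathbb C^N$.

Fix $\epsilon>0$. In Sections \ref{countsect}--\ref{farsect}, $u$ is a parameter in $[1/N,1-\epsilon]$, $N$ is large, and all estimates are uniform in $u$. Constants $c,C>0$ may depend on $\epsilon$ and on the law of the entries. Put
$$t=u^2,\qquad r=\sqrt{1+t/N},\qquad z(u)=\frac{r^{N+1}}u,\qquad\gamma=\frac{mu^2}\pi.$$
Since $t\le(N+1)\log(1+t/N)\le t+t/N$, we have
\begin{equation}\label{zphi}
\Phi(u)\le z(u)\le\Phi(u)+C/N.
\end{equation}

We index $\mathbb C^{2N}$ by $1,\dots,N,1',\dots,N'$, and use $p,q$ for general indices. For an $N\times N$ matrix $M$, let $\widehat M=\left[\begin{smallmatrix}0&M\\M^*&0\end{smallmatrix}\right]$. Let $H(M)$ be the same construction applied to the matrix $(r^{i-j}M_{ij})$. Let $D$ be diagonal, with $D_i=r^{2i}$ and $D_{j'}=r^{2(N+1-j)}$. Then $1\le D\le e$ and
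\begin{equation}\label{conj}
D^{1/2}\big(1-\widehat M/z(u)\big)D^{1/2}=D-uH(M).
\end{equation}
For the mean we have $uH(m\sqrt N\,T_N)=k_*u\,\cL^{-1}$, where
$$\cL=\frac N\pi\begin{bmatrix}0&1-rJ^T\\1-rJ&0\end{bmatrix}.$$
Write $n_-(\cdot)$ for the number of negative eigenvalues. For a Hermitian matrix with an invertible principal block, $n_-$ is the sum of its values on the block and on the Schur complement.

\begin{lemma}\label{count}
Let $E$ be an $N\times N$ matrix such that $S=D-uH(E)$ is invertible. The number of singular values of $m\sqrt N\,T_N+E$ that exceed $z(u)$ is
$$n_-(S)+n_-(\cL-k_*uS^{-1})-N.$$
\end{lemma}

\begin{proof}
By \eqref{conj}, this number is $n_-(S-k_*u\cL^{-1})$. Compute $n_-$ of $\left[\begin{smallmatrix}S&1\\1&\cL/(k_*u)\end{smallmatrix}\right]$ from each of its two diagonal blocks, and use $n_-(\cL)=N$.
\end{proof}

Let $\cI=\{\pm\frac12,\pm\frac32,\dots,\pm(N-\frac12)\}$, and for $a,b\in\cI$ put $\omega_{ab}=(1+\big||a|-|b|\big|)^{-1}$. Products of vectors are taken entrywise. For $h\in\mathbb C^{2N}$, let
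$$[h]=\max_{n\le N}\Big(\Big|\sum_{i\le n}h_i\Big|+\Big|\sum_{i\le n}h_{i'}\Big|\Big).$$

\begin{lemma}\label{modes}
The matrix $\cL$ has a real orthonormal eigenbasis $(\psi_a)_{a\in\cI}$, with increasing eigenvalues $\ell_a=-\ell_{-a}$, such that the following hold.
\begin{enumerate}
\item $\ell_a=a+O(t/|a|+|a|/N+|a|^3/N^2)$, and $|\ell_a-\ell_b|\asymp|a-b|$ if $|b|\le N/4$.
\item $\|\psi_a\|_\infty\le CN^{-1/2}$, $[\psi_a]\le C\sqrt N/|a|$, $[\psi_a\psi_b]\le C\omega_{ab}$, and
$$\Big[\psi_a^2-\frac1{2N}\one\Big]\le\frac C{|a|}+\frac C{N-|a|}.$$
\item For $0<a\le2k_*$ and $1\le n\le N$,
$$\sqrt N\,\big(\psi_a(n),\psi_a(n')\big)=\big(\sin(\pi an/N),\cos(\pi an/N)\big)+O(1/a).$$
\end{enumerate}
\end{lemma}

We call the vectors $\psi_a$ the \dfn{modes}.

\begin{proof}
For $0<\theta<\pi$ write $1-re^{-\ii\theta}=\ii\varsigma e^{-\ii\varphi}$ with $\varsigma>0$, so that
$$\varsigma^2=(r-1)^2+4r\sin^2(\theta/2).$$
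The sequences $f_n=\sin(n\theta)$ and $g_n=\cos(n\theta-\varphi)$ satisfy
$$f_n-rf_{n-1}=\varsigma g_n,\qquad g_n-rg_{n+1}=\varsigma f_n,\qquad f_0=0.$$
Thus $(f,\pm g)$ is an eigenvector of $\cL$ with eigenvalue $\pm N\varsigma/\pi$ provided $g_{N+1}=0$. This condition is $f_{N+1}=rf_N$, or
$$\cot\big((N+\tfrac12)\theta\big)=\frac{r-1}{r+1}\cot(\theta/2).$$
Let $a\in\cI$ be positive. As $(N+\frac12)\theta$ runs from $\pi(a-\frac14)$ to $\pi a$, the left side runs from $1$ to $0$. The right side stays in $(0,1)$ and is $O(t/a)$, because $\frac{r-1}{r+1}\le\frac t{4N}$. So there is a root $\theta_a$ in this range, and $(N+\frac12)\theta_a=\pi a+O(t/a)$. These roots give $2N$ distinct eigenvalues and the expansion in (1).

The derivative $d\varsigma/d\theta=r\sin\theta/\varsigma$ is bounded above, and it is bounded below on $[\theta_{1/2},2]$. Also $\ell_{1/2}\asymp1$. Hence consecutive eigenvalues differ by at most $C$, and by at least $c$ when $|a|\le N/2$. This proves (1).

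The distance from $\theta_a$ to $\pi\mathbb Z$ is at least $c\min(a,N-a)/N$. Hence $\|f\|^2=\|g\|^2$ is at least $cN$ and equals $\frac N2(1+O(a^{-1}+(N-a)^{-1}))$. For positive $a,b$, the distance from $\theta_a\pm\theta_b$ to $2\pi\mathbb Z$ is at least $c|a-b|/N$. Summing geometric series now gives (2). Finally, for $a\le2k_*$ both $N\theta_a-\pi a$ and $\varphi$ are $O(1/a+a/N)=O(1/a)$, which gives (3).
\end{proof}

The conjugated noise has the symmetric variance profile $F$ given by
$$F_{ij'}=F_{j'i}=N^{-1}r^{2(i-j)}\qquad(j\le i),$$
with all other entries zero. A geometric sum shows that
\begin{equation}\label{dyson}
D=1+t\diag(F\one).
\end{equation}
The next lemma is the conservation law behind Theorem \ref{mainthm}.

\begin{lemma}\label{conserve}
We have $\|(1-tF)^{-1}\|_{\infty\to\infty}\le(1-t)^{-1}$. Put $K=F(1-tF)^{-1}$. If $h\in\mathbb R^N$ has average $\bar h$ and $(A,B)=K(h,h)$, then
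$$A_n+B_n=\frac{\bar h}{1-t}+O(\|h\|_\infty/N)\qquad(1\le n\le N).$$
\end{lemma}

\begin{proof}
Set $A_0=B_{N+1}=0$ and $\Sigma_n=A_{n-1}+B_n$. The equation $(1-tF)(A,B)=F(h,h)$ is equivalent to
\begin{equation}\label{recur}
A_n-A_{n-1}=\frac{h_n+t\Sigma_n}N,\qquad B_n-B_{n+1}=\frac{h_n+t\Sigma_{n+1}}N.
\end{equation}
For $h=\one$, a solution is $(A_n,B_n)=(n,N+1-n)/(N(1-t))$. The vector $y=\one+t(A,B)$ then satisfies $y=\one+tFy$ and $1\le y_p\le(1-t)^{-1}$. Since $F$ has nonnegative entries, $\sum_{n\ge0}(tF)^n\one\le y$. This proves the norm bound.

For general $h$, subtracting the equations \eqref{recur} gives $(1+t/N)(\Sigma_{n+1}-\Sigma_n)=0$. So $\Sigma_n$ is a constant $\Sigma$, equal to $A_N$. Summing the first equation gives $\Sigma=\bar h+t\Sigma$. Finally, $A_n+B_n=\Sigma+(h_n+t\Sigma)/N$.
\end{proof}

Define a symmetric bilinear form by $\cC(h,h')=Nh^TKh'$, and put $\cC_{ab,cd}=\cC(\psi_a\psi_b,\psi_c\psi_d)$.

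\begin{lemma}\label{cov}
We have $|\cC_{ab,cd}|\le C\min(\omega_{ab},\omega_{cd})$. If $\frac12\le\kappa\le k_*$ and $a,b\in[\kappa/2,2\kappa]$, then
\begin{align}
\cC_{ab,cd}&=\frac{\delta_{ab}\delta_{cd}}{4(1-t)}+O\Big(\frac1\kappa\Big)&&(c,d\in[\kappa/2,2\kappa]),\label{covnear}\\
\cC_{ab,cc}&=\frac{\delta_{ab}}{4(1-t)}+O\Big(\frac1\kappa+\frac1{|c|}+\frac1{N-|c|}\Big)&&(c\in\cI).\label{covfar}
\end{align}
In \eqref{covnear}, the four modes may belong to different values of $u$.
\end{lemma}

\begin{proof}
Summation by parts gives $\|Fh'\|_\infty\le C[h']/N$. Hence $|\cC(h,h')|\le C\|h\|_1[h']$, and the first claim follows from Lemma \ref{modes}(2).

By Lemma \ref{modes}(3), for any value of $u$,
$$\Big[\psi_a\psi_b-\frac1{2N}(h,h)\Big]\le\frac C\kappa,\qquad\text{where }h_n=\cos\frac{\pi(a-b)n}N.$$
Here $\bar h=\delta_{ab}+O(1/N)$, since $a-b$ is an integer. For bounded $h,h'$, Lemma \ref{conserve} gives
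$$\cC\Big(\frac{(h,h)}{2N},\frac{(h',h')}{2N}\Big)=\frac{\bar h\,\bar h'}{4(1-t)}+O(1/N).$$
This proves \eqref{covnear}. For \eqref{covfar}, take $h'=\one$ and use the last bound in Lemma \ref{modes}(2).
\end{proof}

\section{Gaussian behavior of the resolvent}\label{wicksect}

An event has \dfn{overwhelming probability} if its complement has probability $O(N^{-n})$ for every $n$. We write $A\prec B$, or $A=O_\prec(B)$, if for every $\epsilon'>0$ we have $|A|\le N^{\epsilon'}B$ with overwhelming probability, uniformly in all parameters. Whenever we take the expectation of such an estimate, the variable is bounded by a fixed power of $N$, so the exceptional event is negligible.

We first truncate. Put $\zeta=N^{-1/20}$, and call $x_{ij}$ \dfn{large} if $|x_{ij}|>\zeta\sqrt N$. Replace each large entry by an independent sample from the law of $x_{11}$ conditioned not to be large. The resulting variables $x'_{ij}$ are iid, and they are independent of the positions and values of the large entries. By \eqref{tail}, their mean is $O(\zeta^{-3}N^{-3/2})$, and their second moments differ from those of $x_{11}$ by $O(\zeta^{-2}N^{-1})$.

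Center them and apply a map $x\mapsto c_1x+c_2\bar x$, with $|c_1-1|+|c_2|=O(\zeta^{-2}N^{-1})$, that restores the second moments. We obtain iid variables $w_{ij}$ with
\begin{gather*}
\E w=0,\qquad\E|w|^2=1,\qquad\E w^2=2-\beta,\\
\E|w|^3\le C,\qquad\E|w|^4\le C\log N,\qquad|w|\le2\zeta\sqrt N.
\end{gather*}
Let $W$ and $P$ be the lower triangular matrices with entries $w_{ij}/\sqrt N$ and $(x_{ij}-x'_{ij})/\sqrt N$.

For iid centered $w_{ij}$ of variance one that are bounded by $CN^{1/2-c}$, Cheliotis \cite[Proposition 1]{Ch} proved that $\E\Tr(WW^*)^n\le2e^nN$ for $1\le n\le\log^2N$, once $N$ is large in terms of $c$ and $C$. Hence, for every $\epsilon'>0$, we have $\|W\|\le\sqrt e+\epsilon'$ with overwhelming probability. It follows that
$$\|Y_N-(m\sqrt N\,T_N+W+P)\|\prec N^{-3/4}.$$
By Weyl's inequality this error does not affect our theorems. From now on, $s_k$ denotes the $k$th singular value of $m\sqrt N\,T_N+W+P$.

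An entry is large with probability $O(N^{-9/5})$. So, with probability tending to one, there are at most $N^{1/5}\log N$ large entries, and they lie in distinct rows and columns. Together with \eqref{tail}, this shows that $\|P\|$ is tight, and that it tends to zero in probability if $\eta=0$.

Put $H=H(W)$, so that $\E|H_{pq}|^2=F_{pq}$. By \eqref{zphi} and \eqref{conj},
\begin{equation}\label{posdef}
c\le D-uH\le C
\end{equation}
with overwhelming probability. Let
$$R=(D-uH+\ii N^{-10})^{-1}.$$
A deterministic vector is \dfn{flat} if its entries are $O(N^{-1/2})$.

\begin{lemma}\label{law}
Let $\phi,\psi$ be flat, and let $f$ be a deterministic real vector with bounded entries. Then
\begin{enumerate}
\item $\|R\psi\|_\infty+\|R^T\psi\|_\infty\prec N^{-1/2}$;
\item $R_{pp}-1\prec\zeta$, $\ \phi^T(R-1)\psi\prec\zeta$, and $\frac1N\sum_pf_p(R_{pp}-1)\prec\zeta N^{-1/2}$;
\item $\phi^TR\diag(f)R\psi=(\phi\psi)^T(1-tF)^{-1}f+O_\prec(\zeta^{1/2})$.
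\end{enumerate}
\end{lemma}

\begin{proof}
In this proof we let $R=R_\xi$ be defined with $D-\xi\diag(f)$ in place of $D$, where $\xi\in\{0,\zeta^{1/2}\}$. By \eqref{posdef}, $\|R\|\le C$ and $|R_{pp}|\ge c$ with overwhelming probability.

\emph{Flatness.} Let $R^{(p)}$ be the inverse of the minor of $R^{-1}$ without row and column $p$. The vector $y=R^{(p)}(\psi_q)_{q\ne p}$ is independent of row $p$ of $H$. The Schur complement formulas give
$$(R\psi)_p=R_{pp}\Big(\psi_p+u\sum_qH_{pq}y_q\Big),\qquad y_q=(R\psi)_q-\frac{R_{qp}}{R_{pp}}(R\psi)_p.$$
By Bernstein's inequality,
$$\sum_qH_{pq}y_q\prec N^{-1/2}\|y\|_2+\zeta\|y\|_\infty\prec N^{-1/2}+\zeta\|R\psi\|_\infty.$$
Take the maximum over $p$ and absorb the last term. The same argument applies to $R^T$, so (1) holds.

Suppose that $H$ is changed by a Hermitian matrix $\Delta$ supported on the entries $(p,q)$ and $(q,p)$, with $\|\Delta\|\le C\zeta$. The new resolvent is bounded, and it satisfies
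\begin{equation}\label{change}
R^\Delta=R+uR^\Delta\Delta R=R+R\,(u\Delta+t\Delta R^\Delta\Delta)\,R.
\end{equation}
So (1) holds for $R^\Delta$, simultaneously for all such $\Delta$.

\emph{Concentration.} Let $\Theta$ be a function of $H$, and let $\Theta^{pq}$ be its value after the pair $H_{pq},H_{qp}$ is resampled. The moment form of the Efron--Stein inequality \cite[Theorem 2]{BBLM} gives, for $n\ge2$,
\begin{equation}\label{ES}
\|\Theta-\E\Theta\|_{L^n}\le C_n\Big\|\Big(\sum_{p,q}|\Theta-\Theta^{pq}|^2\Big)^{1/2}\Big\|_{L^n}.
\end{equation}
Let $d_{pq}$ be the modulus of the change in $H_{pq}$. Then $d_{pq}\le C\zeta$, and $\sum_qd_{pq}^2\prec1$ by Bernstein's inequality. Take $\Theta=\Tr(MR)$ with $M$ deterministic, and put $M'=RMR$. By \eqref{change},
$$\Theta-\Theta^{pq}\prec d_{pq}(|M'_{pq}|+|M'_{qp}|)+d_{pq}^2(|M'_{pp}|+|M'_{qq}|).$$
Therefore
\begin{equation}\label{conc}
\Tr\big(M(R-\E R)\big)\prec\zeta\|M\|_{HS}.
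\end{equation}

\emph{Expectations.} Let $\widetilde H$ be an independent copy of $H$. Let $\partial$ be the derivative in the direction $\Delta=\widetilde H_{pq}\mathbf e_p\mathbf e_q^T+\widetilde H_{qp}\mathbf e_q\mathbf e_p^T$, so that $\partial R=uR\Delta R$. Taylor expansion of both sides about $H_{pq}=0$ gives
\begin{equation}\label{ibp}
\E H_{pq}\Theta=\E\widetilde H_{pq}\big(\partial\Theta+\tfrac12\partial^2\Theta\big)+O\big(N^{-2}\log N\;\E\sup|\nabla^3\Theta|\big).
\end{equation}
Here $\nabla$ acts on the real and imaginary parts of $H_{pq}$, and the supremum is over $|H_{pq}|\le C\zeta$.

Apply this to the terms $H_{pq}R_{qp}$ and $H_{pq}(R\psi)_q$ in $(R^{-1}R)_{pp}=1$ and $(R^{-1}R\psi)_p=\psi_p$. We obtain
\begin{align*}
(D_p-\xi f_p)\,\E R_{pp}&=1+t\,\E\Big[R_{pp}\sum_qF_{pq}R_{qq}\Big]+O_\prec(1/N),\\
(D_p-\xi f_p)\,\E(R\psi)_p&=\psi_p+t\,\E\Big[(R\psi)_p\sum_qF_{pq}R_{qq}\Big]+O_\prec(1/N).
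\end{align*}
Indeed, the other first order terms are multiples of $\sum_qF_{pq}R_{qp}^2$ and $\sum_qF_{pq}R_{qp}(R\psi)_q$, which are $\prec1/N$. Each second order term has a coefficient $O(N^{-3/2})$. In the first equation it contains $R_{pq}$ or $R_{qp}$, and $\sum_q(|R_{pq}|+|R_{qp}|)\prec\sqrt N$. In the second it contains an entry of $R\psi$. The remainders sum to $O_\prec(1/N)$.

Put $g_p=\E R_{pp}-1$. By \eqref{dyson} and \eqref{conc}, the two equations give
\begin{align*}
(1+g_p)\big(1-\xi f_p-t(Fg)_p\big)&=1+O_\prec(\zeta N^{-1/2}),\\
\E(R\psi)_p&=(1+g_p)\psi_p+O_\prec(1/N).
\end{align*}
By Lemma \ref{conserve}, the first of these implies
$$g=\xi(1-tF)^{-1}f+O(\xi\|g\|_\infty+\|g\|_\infty^2)+O_\prec(\zeta N^{-1/2}).$$
So $\|g\|_\infty$ is either $o(1)$ or bounded below by a positive constant. It is continuous in $u$ and is $o(1)$ at $u=1/N$, so the first alternative holds throughout. Hence
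$$g=\xi(1-tF)^{-1}f+O_\prec(\xi^2+\zeta N^{-1/2}).$$
For $\xi=0$, this and \eqref{conc} prove (2). For $\xi=\zeta^{1/2}$ they give
$$\phi^T(R_\xi-R_0)\psi=\xi(\phi\psi)^T(1-tF)^{-1}f+O_\prec(\zeta).$$
Since $R_\xi-R_0=\xi R_0\diag(f)R_0+O_\prec(\xi^2)$ in norm, (3) follows.
\end{proof}

For flat vectors $\phi,\psi$, define
$$\Xi(\phi,\psi)=\frac{\sqrt N}u\,\phi^T(R-1)\psi,\qquad\cM(\phi,\psi)=t\sqrt N\sum_{p,q}\phi_p\,\E\big[|H_{pq}|^2H_{pq}\big]\,\psi_q.$$

\begin{lemma}\label{wick}
Fix $n$, and let $\Xi_l=\Xi(\phi_l,\psi_l)$ for flat vectors $\phi_l,\psi_l$, $1\le l\le n$. Then $\Xi_l\prec1$. Up to an error $O(N^{-1/60})$, the moment $\E\,\Xi_1\cdots\Xi_n$ is given by Wick's formula. That is, it is the sum, over partitions of $\{1,\dots,n\}$ into singletons and pairs, of the product of $\cM(\phi_l,\psi_l)$ over singletons $\{l\}$ and of
$$c_{ll'}=\cC(\phi_l\psi_{l'},\psi_l\phi_{l'})+(2-\beta)\,\cC(\phi_l\phi_{l'},\psi_l\psi_{l'})$$
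over pairs $\{l,l'\}$. This remains true if the factors are evaluated at different parameters in $[1/N,1-\epsilon]$ within $N^{-1/4}$ of $u$.
\end{lemma}

\begin{proof}
By \eqref{change} and Lemma \ref{law}(1), resampling $H_{pq}$ changes $\Xi_l$ by $O_\prec(N^{-1/2}d_{pq})$. So \eqref{ES} gives $\Xi_l-\E\Xi_l\prec1$. The case $n=1$ of the computation below needs no bound on $\Xi_l$, and it gives $\E\Xi_l=O(1)$. We may therefore use $\Xi_l\prec1$ when $n>1$.

Write $(\phi,\psi)=(\phi_1,\psi_1)$ and $\Theta=\Xi_2\cdots\Xi_n$. By \eqref{dyson},
\begin{equation}\label{start}
\E\,\Xi_1\Theta=\sqrt N\sum_{p,q}\phi_p\,\E\Big[\big(H_{pq}(R\psi)_q-uF_{pq}(R\psi)_p\big)\Theta\Big]+O(1/N).
\end{equation}
Apply \eqref{ibp} to $(R\psi)_q\Theta$. The variable $(R\psi)_q$ is $\prec N^{-1/2}$. So are all derivatives of orders one to three of $(R\psi)_q$ and of $\Theta$, uniformly in the value of $H_{pq}$. The remainders therefore contribute $O_\prec(N^{-1/2})$. Three kinds of terms are left.

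\emph{One derivative, on $(R\psi)_q$.} Together with the subtracted term in \eqref{start}, this gives the expectation of $\Theta$ times
$$u\sqrt N\sum_{p,q}\phi_pF_{pq}\Big((R_{qq}-1)(R\psi)_p+(2-\beta)R_{qp}(R\psi)_q\Big).$$
The first part is $\prec\zeta$ by the averaged bound in Lemma \ref{law}(2). For the second, the vector $(NF_{pq}\phi_p)_p$ is flat, so $\sum_pR_{qp}F_{pq}\phi_p\prec N^{-3/2}$. Thus the second part is $\prec N^{-1/2}$.

\emph{One derivative, on $\Xi_l$.} This replaces the factor $\Xi_l$ of $\Theta$ by
\begin{equation}\label{pair}
N\sum_{p,q}F_{pq}\phi_p(R\psi)_q\Big((R^T\phi_l)_q(R\psi_l)_p+(2-\beta)(R^T\phi_l)_p(R\psi_l)_q\Big).
\end{equation}
By Lemma \ref{law}(3),
$$N\sum_qF_{pq}(R^T\phi_l)_q(R\psi)_q=N\big(K(\psi\phi_l)\big)_p+O_\prec(\zeta^{1/2}).$$
The main term is deterministic and bounded, so Lemma \ref{law}(2) evaluates the sum over $p$. The second part of \eqref{pair} occurs only when $R=R^T$, and it is treated in the same way. Thus \eqref{pair} equals $c_{1l}+O_\prec(\zeta^{1/2})$.

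\emph{Two derivatives.} The coefficients are $O(N^{-3/2})$. Terms in which $\Theta$ is differentiated sum to $O_\prec(N^{-1/2})$. So do terms containing $R_{pq}$ or $R_{qp}$, since $\sum_{p,q}|R_{pq}|\prec N^{3/2}$. What remains is the expectation of $\Theta$ times
$$t\sqrt N\sum_{p,q}\phi_p\,\E\big[|H_{pq}|^2H_{pq}\big]R_{pp}R_{qq}(R\psi)_q.$$
By Lemma \ref{law}(2), this is $\cM(\phi,\psi)+O_\prec(\zeta)$.

Altogether,
$$\E\,\Xi_1\Theta=\cM(\phi_1,\psi_1)\,\E\Theta+\sum_{l\ge2}c_{1l}\,\E\prod_{l'\ne1,l}\Xi_{l'}+O_\prec(\zeta^{1/2}),$$
and induction gives Wick's formula.

For different parameters, the error estimates are unchanged, but two different resolvents occur in \eqref{pair}. The matrix $D$, the number $1/z(u)$ and the factors $r^{i-j}$ are uniformly Lipschitz in $u$. By \eqref{conj}, the two resolvents differ by $O_\prec(N^{-1/4})$ in norm. By Cauchy--Schwarz in $p$ and in $q$, replacing all parameters by $u$ changes \eqref{pair} by $O_\prec(N^{-1/4})$. It changes $\cM$ by $O(N^{-1/4})$.
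\end{proof}

We now put the large entries back. Let $S=D-uH(W+P)$. Let $\Omega$ be the event that there are at most $N^{1/5}\log N$ large entries, $S$ is invertible, and $\|P\|,\|S^{-1}\|\le\log N$. By \eqref{posdef},
\begin{equation}\label{omega}
\eta=0\quad\Longrightarrow\quad\PP\big(\Omega\cap\{n_-(S)=0\}\big)\to1.
\end{equation}
Define a Hermitian matrix $Z=Z(u)$, indexed by $\cI$, by
$$Z_{ab}=\frac{\sqrt N}u\,\psi_a^T(S^{-1}-1)\psi_b\qquad\text{on }\Omega.$$
Off $\Omega$, let $Z$ be the Hermitian part of the matrix $(\Xi(\psi_a,\psi_b))$. Put
$$\cA=\diag(\ell_a)-\gamma Z,$$
and let $\alpha_a=\alpha_a(u)$, $a\in\cI$, be the eigenvalues of $\cA$ in increasing order.

\begin{lemma}\label{Z}
On $\Omega$ we have
\begin{equation}\label{equiv}
s_k>z(u)\iff\alpha_{k-\frac12-n_-(S)}<k_*u.
\end{equation}
Moreover, $Z_{ab}-\Xi(\psi_a,\psi_b)\prec N^{-3/10}$. Thus Lemma \ref{wick} holds for the entries of $Z$. A singleton $Z_{ab}$ contributes $O(1/\max(|a|,|b|))$, and a pair $Z_{ab},Z_{cd}$ contributes
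$$\cC_{ad,bc}+(2-\beta)\,\cC_{ac,bd}.$$
\end{lemma}

\begin{proof}
On $\Omega$, the matrix of $\cL-k_*uS^{-1}$ in the basis of modes is $\cA-k_*u$. So \eqref{equiv} follows from Lemma \ref{count}. Also on $\Omega$,
$$S^{-1}=R+R\,\big(uH(P)+tH(P)S^{-1}H(P)\big)\,R+O_\prec(N^{-10}).$$
The middle matrix has norm $\prec u$ and is supported on $O(N^{1/5}\log N)$ coordinates. By Lemma \ref{law}(1), its contribution to $Z_{ab}$ is $\prec N^{1/2}N^{1/5}N^{-1}$. Off $\Omega$, use $\|R-R^*\|\prec N^{-10}$.

For $j\le i$ we have $\E[|H_{ij'}|^2H_{ij'}]=N^{-3/2}r^{3(i-j)}\E[|w|^2w]$. Summation by parts gives
$$|\cM(\psi_a,\psi_b)|\le CN^{-1}\|\psi_a\|_1[\psi_b]\le C/|b|.$$
The same argument gives the bound $C/|a|$.
\end{proof}

\section{Removing the distant modes}\label{farsect}

Fix $\kappa\in\cI$ with $0<\kappa\le k_*$. Put $\rho_a=\ell_a-\ell_\kappa$, so that $|\rho_a|\asymp|a-\kappa|$. Define weights by $v_\kappa=1$ and $v_a=1/|\rho_a|$ for $a\neq\kappa$, and write $M^\sharp_{ab}=\sqrt{v_av_b}\,M_{ab}$. For index sets $U,V$, let $M_{UV}$ be the corresponding submatrix of $M$, and let $M_V=M_{VV}$.

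Let $V(L)=\{a\in\cI:|a-\kappa|\le L\}$. For an interval $V\subseteq\cI$, let $\alpha^V_a$, $a\in V$, be the eigenvalues of $\cA_V$ in increasing order.

In the next two lemmas we assume $\kappa\ge N^{1/4}$ and $2\le L\le N^{1/60}$, and we put
$$U=V(L^{1/20}),\qquad V=V(L),\qquad V'=\begin{cases}V(L^2)&\text{if }L^2\le N^{1/60},\\ \cI&\text{otherwise.}\end{cases}$$
We also put $B=V'\setminus V$ and $Q=Z_{VB}\diag(1/\rho_c)_{c\in B}\,Z_{BV}$.

\begin{lemma}\label{shell}
With probability at least $1-CL^{-1/200}$,
\begin{equation}\label{good}
\begin{aligned}
\|Z^\sharp_{V'}\|&\le L^{1/100},&\qquad\|Z^\sharp_{V'\setminus U}\|&\le L^{-1/100},\\
\|Z^\sharp_B\|&\le L^{-1/5},&\|Q^\sharp\|&\le L^{-1/5}.
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
We use Lemmas \ref{cov} and \ref{Z}. All factors in Wick's formula are bounded, and its error is $O(1/L)$. Since $\log|V'|\le C\log L$,
$$\sum_{a\in V'}v_a+\max_b\sum_{a\in V'}\omega_{ab}\le C\log L.$$
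In particular, $\E\|Z^\sharp_{V'}\|_{HS}^2\le C\log^2L$.

Next let $B'=V'\setminus V(L')$, where $1\le L'\le L$. Then
$$\E\Tr(Z^\sharp_{B'})^4=\sum_{a,b,c,d\in B'}v_av_bv_cv_d\;\E\,Z_{ab}Z_{bc}Z_{cd}Z_{da}.$$
In every term of Wick's formula, the block containing $Z_{ab}$ contributes at most $C(\omega_{ab}+\omega_{ac}+\omega_{ad}+\omega_{bd})$. For each of these four terms, sum first over one index of $\omega$, bounding its weight by $C/L'$. We get
$$\E\|Z^\sharp_{B'}\|^4\le C(\log L)^4/L'.$$
Markov's inequality, with $L'=L^{1/20}$ and $L'=L$, now gives the first three bounds.

For $a,b\in V$ we have
$$\E|Q_{ab}|^2=\sum_{c,d\in B}\frac{\E\,Z_{ac}Z_{cb}Z_{bd}Z_{da}}{\rho_c\rho_d}.$$
A term of Wick's formula with a singleton is $O(1/\kappa)$. A term that pairs $Z_{ac}$ with $Z_{bd}$ or $Z_{da}$ is $O(\omega_{ad}+\omega_{cd})$. These terms and the error contribute $O((\log L)^2/L)$ in total. The remaining pairing contributes the square of
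$$\sum_{c\in B}\frac{\cC_{ab,cc}+(2-\beta)\cC_{ac,cb}}{\rho_c}=\frac{\delta_{ab}}{4(1-t)}\sum_{c\in B}\frac1{\rho_c}+O\Big(\frac{\log L}L\Big),$$
where we used \eqref{covfar}.

We claim that $\sum_{c\in B}1/\rho_c=O(1/L)$. For $|c|\le N^{2/3}$, Lemma \ref{modes}(1) gives
$$1/\rho_c=1/(c-\kappa)+O(|c-\kappa|^{-2}).$$
If $V'=V(L^2)$, the main terms cancel by symmetry about $\kappa$. If $V'=\cI$, they cancel up to $O(\kappa N^{-2/3})$. In that case the indices with $|c|>N^{2/3}$ also contribute $O(\kappa N^{-2/3})$, since
$$\frac1{\rho_c}+\frac1{\rho_{-c}}=\frac{2\ell_\kappa}{\ell_c^2-\ell_\kappa^2}=O(\kappa/c^2).$$
As $\kappa N^{-2/3}\le CN^{-1/6}\le C/L$, the claim holds. Thus $\E\|Q^\sharp\|_{HS}^2\le C(\log L)^4/L$, which gives the last bound.
\end{proof}

\begin{lemma}\label{step}
Fix $y_0>0$, and let $L$ be large in terms of $y_0$. On the event \eqref{good},
$$|\alpha_a^{V'}-\alpha_a^V|\le\gamma^2L^{-1/10}$$
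for every $a\in V$ with $|\alpha_a^V-\ell_\kappa|\le y_0$.
\end{lemma}

\begin{proof}
Constants in this proof may depend on $y_0$. Let $|y|\le y_0+1$ and $A=(\cA-\ell_\kappa-y)^\sharp$. On $V'\setminus U$, the matrix $A$ differs from $\diag(\operatorname{sgn}\rho_a)$ by at most $CL^{-1/100}$ in norm. On $B$, the difference is at most $CL^{-1/5}$. In particular, each principal block inside $V'\setminus U$ is invertible, and it has as many negative eigenvalues as it has indices below $\kappa$.

Eliminating $B$ from $A_{V'}$ leaves $A_V-E$, where $E=\gamma^2Z^\sharp_{VB}A_B^{-1}Z^\sharp_{BV}$. Replacing $A_B^{-1}$ by the matrix of signs turns $E$ into $\gamma^2Q^\sharp$. Hence
$$\|E\|\le C\gamma^2L^{1/50-1/5}.$$
For $0\le\xi\le1$, split $M=A_V-\xi E$ into blocks according to $V=U\cup(V\setminus U)$, and let $\Sigma(\xi)=M_{11}-M_{12}M_{22}^{-1}M_{21}$. Then $\|M_{22}^{-1}\|\le2$ and
$$\Sigma'(\xi)=-\Gamma^*E\Gamma,\qquad\Gamma=\begin{bmatrix}1\\-M_{22}^{-1}M_{21}\end{bmatrix},\qquad\|\Gamma\|\le CL^{1/100}.$$
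So $\|\Sigma(1)-\Sigma(0)\|\le C\gamma^2L^{-4/25}$. Removing the weights on $U$ costs a factor $CL^{1/20}$. Therefore the Schur complements onto $U$ of $\cA_{V'}-\ell_\kappa-y$ and $\cA_V-\ell_\kappa-y$ differ in norm by at most $\vartheta=\gamma^2L^{-1/10}$.

Put
$$\nu_V(y)=n_-(\cA_V-\ell_\kappa-y)-\#\{a\in V:a<\kappa\},$$
and define $\nu_{V'}$ likewise. Each equals $n_-$ of the corresponding Schur complement, minus $\#\{a\in U:a<\kappa\}$. Shifting a Schur complement by $\pm\vartheta$ is the same as shifting the original matrix by $\pm\vartheta$ times the projection onto $U$. Since that projection lies between $0$ and $1$,
$$\nu_V(y-\vartheta)\le\nu_{V'}(y)\le\nu_V(y+\vartheta).$$
Finally, $\alpha_a^V<\ell_\kappa+y$ if and only if $\nu_V(y)>a-\kappa$, and likewise for $V'$. The lemma follows.
\end{proof}

\begin{lemma}\label{window}
The following hold.
\begin{enumerate}
\item Let $\kappa\ge N^{1/4}$. Fix $y_0$, and fix $L$ large in terms of $y_0$. For large $N$, with probability at least $1-CL^{-1/200}$,
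$$|\alpha_a-\alpha_a^{V(L)}|\le2\gamma^2L^{-1/10}$$
for every $a\in V(L)$ with $|\alpha_a^{V(L)}-\ell_\kappa|\le y_0$.
\item If $\kappa/k_*\to0$ and $u\asymp\kappa/k_*$, then $\alpha_\kappa=\ell_\kappa-\gamma\,(Z_{\kappa\kappa}+o_{\PP}(1))$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), apply Lemmas \ref{shell} and \ref{step}, with $y_0+1$ in place of $y_0$, to $L,L^2,L^4,\dots$ until $V'=\cI$. Then sum the errors and the exceptional probabilities.

For (2), we may pass to a subsequence on which either $\kappa\ge N^{1/4}$ or $\kappa<N^{1/4}$. In the first case fix $L$. The matrix $Z_{V(L)}$ is tight, the numbers $\ell_a$ are separated, and $\gamma\to0$. First order perturbation theory gives the claimed expansion for $\alpha_\kappa^{V(L)}$. Now use (1) and let $L\to\infty$.

In the second case $\gamma\le CN^{-1/2}$. Also $\|Z^\sharp\|\prec1$, since $Z_{ab}\prec1$ and $\sum_av_a\le C\log N$. Uniformly for $|y|\le N^{-1/4}$, the block of $(\cA-\ell_\kappa-y)^\sharp$ on $\cI\setminus\{\kappa\}$ is then within $O_\prec(N^{-1/4})$ of the matrix of signs. Its Schur complement is $-y-\gamma Z_{\kappa\kappa}+O_\prec(\gamma^2)$, and this is negative exactly when $\alpha_\kappa<\ell_\kappa+y$.
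\end{proof}

\section{Convergence of the outliers}\label{proofsect}

Let $\eta=0$. Suppose that $k/k_*\to u_\infty\in[0,1)$, and choose $\epsilon<1-u_\infty$. Put $\kappa=k-\frac12$ and $b_\infty=(1-u_\infty^2)e^{u_\infty^2/2}$. For a fixed real $x$ and large $N$, choose $u=u(x)\in[1/N,1-\epsilon]$ such that
$$z(u)=\Phi(u_k)+x/\sqrt N.$$
By \eqref{zphi} and the formula $\Phi'(u)=-u^{-2}(1-u^2)e^{u^2/2}$, this is possible, and
$$k_*u=\kappa-\gamma\,\big(x/b_\infty+o(1)\big).$$
Since $\gamma\asymp\kappa^2/N$, Lemma \ref{modes}(1) gives $\ell_\kappa=\kappa+O(\gamma/\kappa)$. So by \eqref{omega} and \eqref{equiv}, with probability tending to one,
\begin{equation}\label{dictionary}
\sqrt N\,\big(s_{k+j}-\Phi(u_k)\big)>x\iff\frac{\ell_\kappa-\alpha_{\kappa+j}}\gamma>\frac x{b_\infty}+O\Big(\frac1\kappa\Big)+o(1).
\end{equation}
The right side is evaluated at $u(x)$. Its error terms are deterministic, and the implied constant does not depend on $x$.

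\begin{proof}[\textbf{Proof of Theorem \ref{mainthm}}]
In both parts $\kappa\to\infty$. Fix $L$, and take finitely many parameters $u=u_k+O(N^{-1/2})$. By Lemma \ref{Z} and \eqref{covnear}, all joint moments of the corresponding matrices $Z(u)_{V(L)}$ converge. The method of moments shows that these matrices converge jointly in distribution to one and the same matrix,
\begin{equation}\label{GOE}
\frac{G}{2\sqrt{1-u_\infty^2}}.
\end{equation}

For (1), we have $u_\infty=0$ and $b_\infty=1$. Fix $n$ and real numbers $x_j$, $|j|\le n$. Apply \eqref{dictionary} and Lemma \ref{window}(2) with $k+j$ in place of $k$. With probability tending to one,
$$\sqrt N\,\big(s_{k+j}-\Phi(u_{k+j})\big)>x_j\iff Z_{\kappa+j,\kappa+j}>x_j+o_{\PP}(1),$$
where each $Z$ is evaluated at a parameter $u_k+O(N^{-1/2})$. The diagonal entries of \eqref{GOE} are independent centered Gaussians of variance $(3-\beta)/4=1/(2\beta)$. This proves (1).

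For (2), we have $\gamma\to\gamma_\infty=mu_\infty^2/\pi$, and
$$\frac{\gamma_\infty^2}{4(1-u_\infty^2)}=\tau,\qquad\frac{k_*}{|\Phi'(u_\infty)|}=\frac{\gamma_\infty\sqrt N}{b_\infty}.$$
By Lemma \ref{modes}(1), $\ell_{\kappa+j}-\ell_\kappa\to j$. Fix $n$ and real numbers $x_j$, $|j|\le n$. For fixed $L\ge n$, the variables $\alpha^{V(L)}_{\kappa+j}-\ell_\kappa$, evaluated at $u(x_j)$, therefore converge jointly to $\lambda_j^L(\tau)$.

As $L\to\infty$, the $\lambda_j^L(\tau)$ converge jointly to $\lambda_j(\tau)$. In particular, we can choose $y_0$ so that $\PP(\max_{|j|\le n}|\lambda_j^L(\tau)|\ge y_0)$ is as small as we like, uniformly in $L$. Lemma \ref{window}(1) then shows that the variables $\alpha_{\kappa+j}-\ell_\kappa$, evaluated at $u(x_j)$, converge jointly to $\lambda_j(\tau)$.

The left side of \eqref{dictionary} is the event that the $j$th entry of \eqref{mainlimit} is less than $-\gamma_\infty x/b_\infty$. The right side is the event that $\alpha_{\kappa+j}-\ell_\kappa<-\gamma_\infty x/b_\infty+o(1)$. So the joint distribution functions converge at every continuity point of the limit.
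\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{locthm}}]
For (1), it suffices to treat subsequences on which $k/k_*\to u_\infty\in[0,1)$. If $u_\infty>0$, use Theorem \ref{mainthm}(2). If $u_\infty=0$, use \eqref{dictionary} at $\pm x$, Lemma \ref{window}(2), and $\E Z_{\kappa\kappa}^2\le C$. For large $x$ these give
$$\limsup_{N\to\infty}\PP\big(\sqrt N\,|s_k-\Phi(u_k)|>x\big)\le C/x^2.$$

For (2), we eventually have $s_k\le s_{\lfloor(1-\epsilon)k_*\rfloor}$, and the latter tends to $\Phi(1-\epsilon)$ by (1). Letting $\epsilon\to0$ gives the upper bound. For the lower bound, take $n=\lfloor N^{3/4}\rfloor$. By Weyl's inequality,
$$s_k(Y_N)\ge s_{k+n}(Y_N-\E Y_N)-m\sqrt N\,s_n(T_N).$$
The computation in Lemma \ref{modes}, with $r=1$, gives $s_n(T_N)\le C/n$. So the last term tends to zero. The limiting distribution of the squared singular values of $Y_N-\E Y_N$ has support $[0,e]$, and $k+n=o(N)$. So the first term on the right is at least $\sqrt e-o_{\PP}(1)$.
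\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{detcor}}]
The points are ordered, and $\lambda_j(\tau)\to\pm\infty$ as $j\to\pm\infty$. Hence the point processes of both \eqref{mainlimit} and $(\lambda_j^L(\tau))_j$ converge to that of $(\lambda_j(\tau))_j$. For $\beta=2$, the process $(\lambda_j^L(\tau))_j$ is determinantal. Its kernel converges locally uniformly to $\mathcal K_\tau$ by \cite[Theorem 2.5]{Jo}, applied with spacing one and time $\tau$. The term $n=0$ of $\mathcal K_\tau$ is the sine kernel, and the other terms sum to $O(1/\tau)$ as $\tau\to\infty$.
\end{proof}

\subsection{Remarks on the convergence}

\begin{enumerate}
\item Theorem \ref{locthm} gives the range of validity of the Volterra approximation. For $k=o(N)$, the ratio of $s_k(Y_N)$ to $s_k(\E Y_N)$ tends to one in probability if and only if $k=o(\sqrt N)$.
\item At fixed rank, the law of an outlier can depend on the third and fourth moments of the entries \cite{KY}. Here the fourth moment disappears because the modes are flat. The third moment disappears because they oscillate, which makes $\cM(\psi_a,\psi_b)$ small.
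\item The sine kernel in Corollary \ref{detcor} arises from an iterated limit, first $N\to\infty$ and then $u\to1$. For a general sequence with $k/k_*\to1$ we prove only that $s_k\to\sqrt e$. We do not determine the fluctuations in the window where the outliers join the bulk.
\end{enumerate}

\section{Asymptotic distribution at the critical tail}\label{tailsect}

The proof of Theorem \ref{mainthm}(2) used $\eta=0$ only through \eqref{omega}. The following lemma replaces that step.

\begin{lemma}\label{poisson}
Let $0<\eta<\infty$ and $u\to u_\infty\in(0,1)$. Let $\Pi_N$ be the number of pairs $j\le i\le N$ for which
$$y_{ij}=u_\infty\,e^{u_\infty^2(i-j)/(2N)}\,|x_{ij}|/\sqrt N$$
exceeds $1$. Then $\PP(\Omega\cap\{n_-(S)=\Pi_N\})\to1$. Moreover, $\Pi_N$ converges to a Poisson variable of mean $\frac\eta4(e^{2u_\infty^2}-1-2u_\infty^2)$.
\end{lemma}

\begin{proof}
The $y_{ij}$ are independent. By \eqref{tail}, for every $y>0$ the expected number of them above $y$ tends to
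$$\frac{\eta u_\infty^4}{y^4}\int_0^1(1-s)e^{2u_\infty^2s}\,ds=\frac{\eta}{4y^4}\big(e^{2u_\infty^2}-1-2u_\infty^2\big).$$
This gives the Poisson limit. It also shows that $\max_{i,j}|y_{ij}-1|^{-1}$ is tight.

Let $\Lambda$ consist of the indices $i$ and $j'$ for which $x_{ij}$ is large. This set is independent of $W$, and it contains two given distinct indices with probability $O(N^{-8/5})$. Work on the event \eqref{posdef}, and put $R_*=(D-uH)^{-1}$. Since $\|R_*\|_{HS}^2\le CN$, the off-diagonal part of $(R_*)_\Lambda$ has Hilbert--Schmidt norm $O_{\PP}(N^{-3/10})$. With Lemma \ref{law}(2), this gives $\|(R_*)_\Lambda-1\|\to0$ in probability. Now
$$S=R_*^{-1/2}\big(1-uR_*^{1/2}H(P)R_*^{1/2}\big)R_*^{-1/2}.$$
The nonzero eigenvalues of $uR_*^{1/2}H(P)R_*^{1/2}$ are those of $u(R_*)_\Lambda^{1/2}H(P)_\Lambda(R_*)_\Lambda^{1/2}$. With probability tending to one, the large entries lie in distinct rows and columns. Since $\|P\|$ is tight, the eigenvalues of the last matrix are then uniformly within $o_{\PP}(1)$ of the numbers $\pm y_{ij}$, taken over the large entries. Thus $\|S^{-1}\|=O_{\PP}(1)$, and $n_-(S)=\Pi_N$ with probability tending to one.
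\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{tailthm}}]
By Lemma \ref{poisson} and \eqref{equiv}, the equivalence \eqref{dictionary} holds with $\alpha_{\kappa+j-\Pi_N}$ in place of $\alpha_{\kappa+j}$. For large $N$, the variable $\Pi_N$ depends only on the large entries, so it is independent of $W$. By Lemma \ref{Z}, the matrices $Z(u)_{V(L)}$ differ by $o_{\PP}(1)$ from functions of $W$. Hence they converge to \eqref{GOE} jointly with $\Pi_N\to\Pi$, and the two limits are independent. Since $\Pi_N$ is tight, the proof of Theorem \ref{mainthm}(2), applied on each event $\{\Pi_N=n\}$, gives the limit $(\lambda_{j-\Pi}(\tau))_j$.
\end{proof}

This limit differs from the one in Theorem \ref{mainthm}(2), because $\lambda_{-\Pi}(\tau)\le\lambda_0(\tau)$, with strict inequality whenever $\Pi>0$.

\begin{thebibliography}{99}

\bibitem{FK} Z. F\"uredi and J. Koml\'os. The eigenvalues of random symmetric matrices. \emph{Combinatorica} 1, 1981.

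\bibitem{DH} K. Dykema and U. Haagerup. DT-operators and decomposability of Voiculescu's circular operator. \emph{Amer. J. Math.} 126, 2004.

\bibitem{Ch} D. Cheliotis. Triangular random matrices and biorthogonal ensembles. \emph{Statist. Probab. Lett.} 134, 2018. Results are numbered as in arXiv:1404.4730.

\bibitem{BBGH} R. Basu, A. Bose, S. Ganguly and R. S. Hazra. Spectral properties of random triangular matrices. arXiv:1110.1062.

\bibitem{PY} J. E. Pascoe and T. Yadav. Macroscale behavior of random lower triangular matrices. arXiv:2104.02707.

\bibitem{Dy} F. J. Dyson. A Brownian-motion model for the eigenvalues of a random matrix. \emph{J. Math. Phys.} 3, 1962.

\bibitem{Ts} L.-C. Tsai. Infinite dimensional stochastic differential equations for Dyson's model. \emph{Probab. Theory Related Fields} 166, 2016. arXiv:1405.6692.

\bibitem{LY} J. O. Lee and J. Yin. A necessary and sufficient condition for edge universality of Wigner matrices. \emph{Duke Math. J.} 163, 2014.

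\bibitem{BBP} J. Baik, G. Ben Arous and S. P\'ech\'e. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Ann. Probab.} 33, 2005.

\bibitem{BGN} F. Benaych-Georges and R. R. Nadakuditi. The singular values and vectors of low rank perturbations of large rectangular random matrices. \emph{J. Multivariate Anal.} 111, 2012.

\bibitem{CDF} M. Capitaine, C. Donati-Martin and D. F\'eral. The largest eigenvalues of finite rank deformation of large Wigner matrices: convergence and nonuniversality of the fluctuations. \emph{Ann. Probab.} 37, 2009.

\bibitem{KY} A. Knowles and J. Yin. The outliers of a deformed Wigner matrix. \emph{Ann. Probab.} 42, 2014.

\bibitem{Hu} J. Huang. Mesoscopic perturbations of large random matrices. \emph{Random Matrices Theory Appl.} 7, 2018.

\bibitem{Sh} Y. Shmalo. Mesoscopic rectangular spikes under subspace local laws: outlier values and singular subspaces. arXiv:2608.19594.

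\bibitem{BCSH} A. S. Bandeira, G. Cipolloni, D. Schr\"oder and R. van Handel. Matrix concentration inequalities and free probability II. Two-sided bounds and applications. arXiv:2406.11453.

\bibitem{Hi} M. Hisakado. A cascade of Volterra-operator BBP transitions in a correlated Wigner matrix. arXiv:2607.10503.

\bibitem{Jo} K. Johansson. Determinantal processes with number variance saturation. \emph{Comm. Math. Phys.} 252, 2004. arXiv:math/0404133.

\bibitem{ABK} G. Akemann, Z. Burda and M. Kieburg. From integrable to chaotic systems: universal local statistics of Lyapunov exponents. \emph{EPL} 126, 40001, 2019.

\bibitem{LWW} D.-Z. Liu, D. Wang and Y. Wang. Lyapunov exponent, universality and phase transition for products of random matrices. arXiv:1810.00433.

\bibitem{KKP} A. Khorunzhy, B. Khoruzhenko and L. Pastur. Asymptotic properties of large random matrices with independent entries. \emph{J. Math. Phys.} 37, 1996.

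\bibitem{BBLM} S. Boucheron, O. Bousquet, G. Lugosi and P. Massart. Moment inequalities for functions of independent random variables. \emph{Ann. Probab.} 33, 2005.

\end{thebibliography}

\end{document}
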